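# Self-Tuning Splitting Methods for Monotone Inclusions with a Unique Primal-Dual Solution

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Douglas-Rachford splitting for linearly coupled maximal monotone operators on real Hilbert spaces, with a separate stepsize for each of $n$ blocks. Suppose that the primal-dual solution is unique, and that some unknown vector of stepsizes in $[1/M,M]^n$ halves the distance to it within $K$ iterations from every starting point. We give a deterministic method that, knowing $M$ but neither $K$ nor the stepsizes, reduces the residual by a factor $\varepsilon$ in
$$O\big(K\ln(2nM)\,[\,n\ln(2M)+\ln(1/\varepsilon)\,]\big)$$
iterations. For a single stepsize, the bound improves to $O(K\ln(2M/\varepsilon))$. We assume no smoothness, strong monotonicity, or finite dimension. If the tuned rate holds only near the solution, the corresponding bound holds eventually. Uniqueness cannot be dropped in our general model, which allows the operator to couple the blocks. Without it, a deterministic method can need $2^{n-1}$ resolvent evaluations to accomplish what the tuned method does in $O(n)$, even when $\ln M=O(n)$.

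## 1 Background and introduction

Let $\mathcal H=\mathcal H_1\times\cdots\times\mathcal H_n$ be a product of real Hilbert spaces, $U\subseteq\mathcal H$ a closed subspace, and $T$ a maximal monotone operator on $\mathcal H$. Our problem is to find
$$z\in U,\qquad w\in U^\perp,\qquad w\in T(z).\tag{1}$$
The main example has $T=T_1\times\cdots\times T_n$, with $U$ the range, assumed closed, of a bounded linear map $x\mapsto(L_1x,\dots,L_nx)$. Then (1) is the primal-dual form of
$$0\in L_1^*T_1(L_1x)+\cdots+L_n^*T_n(L_nx).\tag{2}$$
When every $L_i$ is the identity, we call (2) a *plain sum*.

The standard splitting algorithm for (1) is the method of partial inverses [19]. Like the alternating direction method of multipliers, it is a form of Douglas-Rachford splitting [12, 5]. One may give each block its own stepsize $\lambda_i>0$. The method converges weakly for every such choice when a solution exists, but the choice can change its speed by an arbitrarily large factor.

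Eckstein and Svaiter [6] placed the method of partial inverses for plain sums within a much larger projective family. Its stepsizes may depend on both the operator and the iteration, and it has a scaling factor that weighs primal against dual progress. They asked whether such freedom can be turned into speed by adjusting the parameters during the computation. Their convergence theory requires the scaling factor to remain fixed.

Many adjustment rules are in use. They include residual balancing [9], spectral estimates [20], ratios of primal and dual magnitudes [13], and ratios of primal and dual movement [1]. To our knowledge, none has been shown to approach the rate of the best fixed stepsizes for general monotone operators. When strong convexity and smoothness data are available, one can optimize a rate bound in advance [8]. Restart schemes [2] adapt to an unknown error bound, but in a norm that has already been chosen.

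Comparisons with the best scaling are known in smooth minimization. Kunstner, Portella, Schmidt, and Harvey [11] treat a failed gradient step as a cut in the space of diagonal preconditioners. For strongly convex functions of $n$ variables, they come within a factor $O(\sqrt n)$ of the best such preconditioner. Gao, Chu, Ye, and Udell [7] obtain asymptotic comparisons by online learning. The closest work on splitting is that of Zhang, Gao, and Udell [21], who apply online learning to envelope functions on which splitting methods act as gradient descent. These approaches measure progress by an objective or envelope function, which a general monotone inclusion does not provide.

Here we compare directly with the best stepsizes for the instance at hand. Assume that (1) has a unique solution and that some stepsizes in $[1/M,M]^n$ give uniform linear convergence to it. Our method attains their rate up to a factor $O(\ln(2nM))$, and up to an absolute constant when $n=1$. The additional cost of learning is nearly linear in $n$, whereas a grid search is exponential in $n$. Each iteration requires one resolvent of $T$ and one weighted projection, just as in the tuned method. We tune the stepsizes, but not the coupling coefficients or evaluation orders of [6].

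The difficulty is that the norm associated with $\lambda$ involves both $\lambda_i$ and $1/\lambda_i$, so an unsuccessful step yields a nonconvex condition on $\lambda$. We replace these quantities by $2n$ independent weights, in which the condition is linear. Splitting need not be nonexpansive in the resulting norms. We show, however, that each of them determines stepsizes for which the mismatch costs only a logarithm.

Section 2 expresses the speed of a vector of stepsizes through an error bound. Section 3 gives an abstract algorithm for learning the weights, and Section 4 implements it by splitting steps and proves the main result, Proposition 6. Section 5 treats local error bounds and plain sums, and gives an exponential lower bound for problems with many solutions. Section 6 lists the remaining questions. Two proofs are deferred to the appendices.

## 2 The extended solution set and its error bounds

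Following [6], we work with the subspace and the *extended solution set*
$$V\overset{\rm def}=U\times U^\perp\subseteq\mathcal H^2,\qquad S_{\rm e}\overset{\rm def}=V\cap\operatorname{Gph}T .$$
We assume throughout that $S_{\rm e}\ne\emptyset$. A *pair* $(p,g)$ consists of a point $p\in V$ and a point $g\in\operatorname{Gph}T$. Its *residual* is $g-p$.

Given $\lambda\in(0,\infty)^n$, let $\Lambda$ multiply the $i$th block of $\mathcal H$ by $\lambda_i$, and define
$$\|(z,w)\|_\lambda^2=\sum_{i=1}^n\Big(\frac{\|z_i\|^2}{\lambda_i}+\lambda_i\|w_i\|^2\Big),\qquad J_\lambda(z,w)=(\Lambda w,\Lambda^{-1}z).$$
We write $\langle\cdot,\cdot\rangle_\lambda$ and $\operatorname{dist}_\lambda$ for the associated inner product and distance, and $P_\lambda$ for the associated projection onto $V$. Norms and distances without a subscript are unweighted. The identity
$$\langle(x,y),J_\lambda(z,w)\rangle_\lambda=\langle x,w\rangle+\langle y,z\rangle\tag{3}$$
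shows that the involution $J_\lambda$ is self-adjoint, hence isometric, and exchanges $V$ with its $\lambda$-orthogonal complement.

For $v=(z,w)\in V$, Minty's theorem [15], applied in the weighted space, gives a unique $g_\lambda(v)=(x,y)\in\operatorname{Gph}T$ with $x+\Lambda y=z+\Lambda w$. Set
$$q_\lambda(v)=P_\lambda g_\lambda(v),\qquad r_\lambda(v)=g_\lambda(v)-q_\lambda(v).$$
We call this computation a *splitting step*, and use it as our unit of cost. For (2), it evaluates each $(I+\lambda_iT_i)^{-1}$ once. The projection is a weighted least-squares calculation, which for plain sums is just weighted averaging. The iteration $v\mapsto q_\lambda(v)$ is the method of partial inverses with stepsizes $\lambda$. We first record its standard properties.

**Lemma 1** *For every $v\in V$ and $g\in\operatorname{Gph}T$,*
$$v=q_\lambda(v)+J_\lambda r_\lambda(v),\qquad \tfrac1{\sqrt2}\|g_\lambda(v)-v\|_\lambda=\|r_\lambda(v)\|_\lambda\le\|g-v\|_\lambda.\tag{4}$$
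*The map $C_\lambda=2q_\lambda-I$ is nonexpansive on $(V,\|\cdot\|_\lambda)$, and its set of fixed points is $S_{\rm e}$.*

*Proof.* We suppress the subscript $\lambda$. Let $d=g(v)-v$. The equation defining $g(v)$ says that $d+Jd=0$. Projecting it onto $V$ gives $q(v)-v+Jr(v)=0$. Thus $d=r(v)-Jr(v)$ is a sum of two orthogonal vectors of equal length, which proves both equalities in (4).

Write $g-v=s_++s_-$, where $Js_\pm=\pm s_\pm$. Monotonicity and (3) give
$$0\le\langle g-g(v),J(g-g(v))\rangle=\|s_+\|^2-\|s_--d\|^2 .$$
Hence $\|d\|\le\|s_+\|+\|s_-\|\le\sqrt2\|g-v\|$, completing (4).

Finally, let $\delta$ denote differences between the values at two points of $V$. Since $C=q-Jr$,
$$\|\delta v\|^2-\|\delta C\|^2=4\langle\delta q,J\delta r\rangle=2\langle\delta g,J\delta g\rangle\ge0 .$$
By (4), $C(v)=v$ exactly when $v\in\operatorname{Gph}T$. □

For $\kappa\ge1$ and $\tau\in(0,\infty]$, we say that $\lambda$ *has error bound* $(\kappa,\tau)$ if
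$$\operatorname{dist}_\lambda(p,S_{\rm e})\le\kappa\|g-p\|_\lambda\quad\text{for every pair with }\|g-p\|_\lambda\le\tau.\tag{5}$$
When $S_{\rm e}$ is a singleton, this is a version of Rockafellar's condition for linear convergence of the proximal point method [17].

If (5) holds and $\sqrt2\|r_\lambda(v)\|_\lambda\le\tau$, then firm nonexpansiveness of $q_\lambda$ and (4) give
$$\operatorname{dist}_\lambda(q_\lambda(v),S_{\rm e})^2\le\operatorname{dist}_\lambda(v,S_{\rm e})^2-\|r_\lambda(v)\|_\lambda^2\le\Big(1-\frac1{2\kappa^2}\Big)\operatorname{dist}_\lambda(v,S_{\rm e})^2.\tag{6}$$
It is also known that error bounds are necessary for linear convergence; see [14]. Appendix A proves the following form of that fact.

**Lemma 2** *Let $R\in(0,\infty]$. Suppose that from every $v^0\in V$ with $\operatorname{dist}_\lambda(v^0,S_{\rm e})\le R$, some $K$ iterations*
$$v^{k+1}=v^k+\rho_k\big(q_\lambda(v^k)-v^k\big),\qquad\rho_k\in[0,2],$$
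*reduce the $\lambda$-distance to $S_{\rm e}$ by at least half. Then $\lambda$ has error bound $(4K,\,R/(17K^2))$.*

A complexity bound proportional to $\kappa$ is therefore a comparison with the actual speed of the tuned method.

To see that separate stepsizes matter, take $n=2$, $\mathcal H_i=\mathbb R^2$, $U=(\mathbb R\times\{0\})^2$, and $T_i=\mu_iI$. Computing distances to lines shows that the least $\kappa$ in (5) satisfies
$$\kappa^2=1+\max_i\max\{\lambda_i\mu_i,(\lambda_i\mu_i)^{-1}\}^2.$$
If $\mu=(M,1/M)$, then $\lambda=(1/M,M)$ gives $\kappa=\sqrt2$, while every common stepsize gives $\kappa>M$.

## 3 An abstract rescaling algorithm

Number the components of $p=(z,w)$ as $p_i=z_i$ and $p_{n+i}=w_i$. For weights $b\in(0,\infty)^{2n}$, define
$$|p|_b^2=\sum_{j=1}^{2n}\frac{\|p_j\|^2}{b_j},\qquad\lambda_i(b)=\sqrt{\frac{b_i}{b_{n+i}}},\qquad\chi(b)=\Big(\frac{\max_ib_ib_{n+i}}{\min_ib_ib_{n+i}}\Big)^{1/4}.$$
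The norms of Section 2 are those with $b_ib_{n+i}=1$ for all $i$. The next lemma allows us to leave this nonconvex family.

**Lemma 3** *Let $\lambda=\lambda(b)$. Then $J_\lambda$ is an isometry for $|\cdot|_b$. Moreover, for $p,p'\in\mathcal H^2$ and $t\ge0$,*
$$\|p'\|_\lambda\le t\|p\|_\lambda\quad\Longrightarrow\quad|p'|_b\le t\,\chi(b)\,|p|_b.\tag{7}$$

*Proof.* We have $\|\lambda_iw_i\|^2/b_i=\|w_i\|^2/b_{n+i}$ and $\|z_i/\lambda_i\|^2/b_{n+i}=\|z_i\|^2/b_i$, which gives the first claim. The second follows from
$$\|p\|_\lambda^2=\sum_{i=1}^n\sqrt{b_ib_{n+i}}\,\Big(\frac{\|z_i\|^2}{b_i}+\frac{\|w_i\|^2}{b_{n+i}}\Big).\qquad\square$$

Our algorithm seeks either a pair with a smaller residual, or a pair that lies far away in comparison with both residuals. The second outcome is evidence against the current weights: near a unique solution, a good norm cannot contain two distant points that both have small residuals.

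**Algorithm 1** *Take $h\ge2$ and a pair $(p^0,g^0)$ with residual $r^0$. Start with $(p,g)=(p^0,g^0)$ and $b=(1,\dots,1)$. While $r=g-p$ is nonzero, repeat:*

1. *Find a pair $(p',g')$ whose residual satisfies $|r'|_b\le\chi(b)|r|_b$, and for which one of the following holds:*
$$|r'|_b\le\tfrac12|r|_b,\tag{8}$$
$$|r'|_b>\tfrac12|r|_b\quad\text{and}\quad|p'-p|_b\ge\tfrac h2|r'|_b.\tag{9}$$

2. *(Serious step.) If (8) holds, replace $(p,g)$ by $(p',g')$.*

3. *(Null step.) If (9) holds, compute, for $j=1,\dots,2n$,*
$$\alpha_j=\frac{\|p'_j-p_j\|^2}{b_j|p'-p|_b^2},\qquad\beta_j=\frac{\|r_j\|^2+\|r'_j\|^2}{b_j(|r|_b^2+|r'|_b^2)},$$
*and then update*
$$b_j\leftarrow\max\{1,\ b_j(1+\alpha_j-\beta_j/4)\}.\tag{10}$$
*If $|r^0|_b<|r|_b$ for the new weights, reset $(p,g)$ to $(p^0,g^0)$.*

Both $\alpha$ and $\beta$ are probability vectors. Because of the reset and the inequality $b_j\ge1$, each iteration begins with
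$$|r|_b\le|r^0|_b\le\|r^0\|.\tag{11}$$

**Proposition 4** *Suppose that:*

1. *$S_{\rm e}=\{p^*\}$.*
2. *For some $M\ge1$, some $\lambda^*\in[1/M,M]^n$ has error bound $(\kappa,\tau)$ with $\tau\ge4nM^4\|r^0\|$.*
3. *$h\ge13\kappa$.*

*Then Algorithm 1 takes at most $13n\ln M$ null steps, and every weight remains in $[1,4nM^3]$.*

*Proof.* Put $\theta_i=1/\lambda_i^*$ and $\theta_{n+i}=\lambda_i^*$. Then $\|p\|_{\lambda^*}^2=\sum_j\theta_j\|p_j\|^2$, each $\theta_j$ lies in $[1/M,M]$, and $\prod_j\theta_j=1$. We claim that after $k$ null steps,
$$\sum_j\theta_jb_j\le M\Big(2n+\frac k4\Big),\qquad\prod_jb_j\ge\Big(\frac32\Big)^k.\tag{12}$$

We first check that (12) gives both conclusions. By the arithmetic-geometric mean inequality,
$$\Big(\frac32\Big)^k\le\prod_j\theta_jb_j\le M^{2n}\Big(1+\frac k{8n}\Big)^{2n}\le M^{2n}e^{k/4}.$$
Since $\ln(3/2)-1/4>2/13$, it follows that $k\le13n\ln M$. The first inequality in (12) then gives
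$$b_j\le nM^2\big(2+\tfrac{13}4\ln M\big)\le B\overset{\rm def}=4nM^3.$$

Clearly (12) holds for $k=0$. Assume it for $k$, and consider the next null step. All weights lie in $[1,B]$, so $\chi(b)\le\sqrt B$ and $\|\cdot\|_{\lambda^*}\le\sqrt{MB}\,|\cdot|_b$. By (11) and the requirement in step 1,
$$\max\{\|r\|_{\lambda^*},\|r'\|_{\lambda^*}\}\le\sqrt M\,B\,\|r^0\|\le\tau.$$
Thus (5) applies to both pairs. As the solution is unique, the triangle inequality through $p^*$ yields
$$\|p'-p\|_{\lambda^*}^2\le2\kappa^2\big(\|r\|_{\lambda^*}^2+\|r'\|_{\lambda^*}^2\big).\tag{13}$$
On the other hand, (9) gives
$$|r|_b^2+|r'|_b^2\le5|r'|_b^2\le\frac{20}{h^2}|p'-p|_b^2.$$
Combining these inequalities and using $h\ge13\kappa$, we obtain
$$\sum_j\theta_jb_j\alpha_j=\frac{\|p'-p\|_{\lambda^*}^2}{|p'-p|_b^2}\le\frac{40\kappa^2}{h^2}\cdot\frac{\|r\|_{\lambda^*}^2+\|r'\|_{\lambda^*}^2}{|r|_b^2+|r'|_b^2}\le\frac14\sum_j\theta_jb_j\beta_j.$$

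Set $\tilde b_j=b_j(1+\alpha_j-\beta_j/4)$. We have just shown that $\sum_j\theta_j\tilde b_j\le\sum_j\theta_jb_j$. Also $\tilde b_j\ge1-\beta_j/4$, so $\max\{1,\tilde b_j\}\le\tilde b_j+\beta_j/4$. Hence (10) increases $\sum_j\theta_jb_j$ by at most $M/4$.

Finally, $\alpha_j,\beta_j\in[0,1]$ implies
$$1+\alpha_j-\beta_j/4\ge(1+\alpha_j)(1-\beta_j/4)\ge2^{\alpha_j}(3/4)^{\beta_j}.$$
Therefore (10) multiplies $\prod_jb_j$ by at least $3/2$, and (12) holds for $k+1$. □

The proof does not show that $\lambda(b)$ approaches $\lambda^*$, and we will not need it to. It only limits how often the current weights can fail.

## 4 A self-tuning splitting scheme

We now carry out step 1 by splitting steps with $\lambda=\lambda(b)$. Suppose that we could find a pair satisfying
$$p'-p+hJ_\lambda r'=0.\tag{14}$$
By Lemma 3 it would have $|p'-p|_b=h|r'|_b$, so either (8) or (9) would hold.

Equation (14) describes a proximal step of size $h$ for the partial inverse of $T$. We solve it approximately by a Peaceman-Rachford iteration [12]. The stopping test is a relative error criterion of the kind introduced in [18] and used in [6], but we measure it in $|\cdot|_b$.

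**Algorithm 2** *Given $h$, $b$, and a pair $(p,g)$ with residual $r\ne0$, put $\lambda=\lambda(b)$ and $v_0=p$. For $t=0,1,\dots$, repeat:*

1. *Take a splitting step at $v_t$, and set*
$$g'_t=g_\lambda(v_t),\quad p'_t=q_\lambda(v_t),\quad r'_t=g'_t-p'_t,\quad e_t=p'_t-p+hJ_\lambda r'_t.$$

2. *If $|r'_t|_b\le\frac12|r|_b$ or $|e_t|_b\le\frac h2|r'_t|_b$, return $(p'_t,g'_t)$.*

3. *Set $v_{t+1}=v_t-\frac2{h+1}e_t$.*

**Lemma 5** *Algorithm 2 stops after at most $2+\frac h2\ln(4\chi(b))$ splitting steps. The pair it returns meets the requirements of step 1 of Algorithm 1, and satisfies $\|p'-s\|_\lambda\le\|p-s\|_\lambda$ for every $s\in S_{\rm e}$.*

*Proof.* Let $\omega=(h-1)/(h+1)$, so that $\omega\le e^{-2/h}$. By Lemma 1, $v_t=p'_t+J_\lambda r'_t$ and $C_\lambda(v_t)=p'_t-J_\lambda r'_t$. Step 3 can therefore be written
$$v_{t+1}=(1-\omega)p+\omega C_\lambda(v_t).\tag{15}$$
This is an $\omega$-contraction of $V$, and its successive differences are $-(1-\omega)e_t$. Since $e_0=(h-1)J_\lambda r'_0$, we obtain from (4) that
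$$\|e_t\|_\lambda\le\omega^t(h-1)\|r\|_\lambda,\qquad\|v_t-p\|_\lambda\le(1-\omega^t)(h-1)\|r\|_\lambda.\tag{16}$$
Now $(h-1)J_\lambda r'_t=e_t-(v_t-p)$. Adding the two bounds in (16) gives $\|r'_t\|_\lambda\le\|r\|_\lambda$, and then (7) gives $|r'_t|_b\le\chi(b)|r|_b$.

If both tests fail at iteration $t$, then (7) and (16) imply
$$\tfrac h4|r|_b<|e_t|_b\le e^{-2t/h}h\chi(b)|r|_b.$$
Hence $t<\frac h2\ln(4\chi(b))$, which proves the bound on the number of steps.

The first test is (8). If only the second test holds, the isometry in Lemma 3 gives
$$|p'_t-p|_b\ge h|r'_t|_b-|e_t|_b\ge\tfrac h2|r'_t|_b,$$
so (9) holds.

Lastly, $C_\lambda$ and $q_\lambda$ are nonexpansive and fix $s$. Induction in (15) gives $\|v_t-s\|_\lambda\le\|p-s\|_\lambda$, and the same bound follows for $p'_t=q_\lambda(v_t)$. □

It remains to choose $h$. Proposition 4 tells us how to recognize a value that is too small.

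**Algorithm 3** *Take $M\ge1$, $\varepsilon\in(0,1)$, and a pair $(p^0,g^0)$ with residual $r^0\ne0$. For $h=2,4,8,\dots$, start a new run of Algorithm 1, using Algorithm 2 for step 1. After each serious or null step:*

1. *If $\|g-p\|\le\varepsilon\|r^0\|$, stop and return $(p,g)$.*

2. *If this run has taken more than $13n\ln M$ null steps, or some $b_j$ exceeds $4nM^3$, abandon the run and pass to the next $h$.*

One splitting step at any point of $V$ supplies a starting pair. We can now state the main result. All constants implied by $O(\cdot)$ are absolute.

**Proposition 6** *Suppose that $S_{\rm e}=\{p^*\}$, and that some $\lambda^*\in[1/M,M]^n$ has error bound $(\kappa,\tau)$ with $\tau\ge4nM^4\|r^0\|$. Then Algorithm 3 stops after*
$$O\Big(\kappa\ln(2nM)\,\big[\,n\ln(2M)+\ln(1/\varepsilon)\,\big]\Big)\tag{17}$$
*splitting steps. When $n=1$, it stops after*
$$O\big(\kappa\ln(2M/\varepsilon)\big)\tag{18}$$
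*steps. Its output satisfies $\|g-p\|\le\varepsilon\|r^0\|$ and $\|p-p^*\|\le\kappa M\varepsilon\|r^0\|$.*

*If we assume only that $S_{\rm e}\ne\emptyset$, the algorithm still stops with $\|g-p\|\le\varepsilon\|r^0\|$. In that case, (17) and (18) hold with $\kappa$ replaced by $1+\operatorname{dist}(p^0,S_{\rm e})/(\varepsilon\|r^0\|)$.*

*Proof.* We first bound the cost of one run, without using the error bound. Every call of Algorithm 2 is made with weights in $[1,B]$, where $B=4nM^3$. By Lemma 5, the call costs $O(h\ln(2nM))$ steps. When $n=1$, we have $\chi(b)=1$ and the cost is $O(h)$.

A serious step divides $|r|_b^2$ by at least $4$. A null step multiplies each weight by at least $3/4$, and hence multiplies $|r|_b^2$ by at most $4/3$. After $m$ serious steps and $k$ null steps of a run that has not been abandoned, we therefore have
$$\|r\|^2\le B|r|_b^2\le B\,4^{-m}(4/3)^k\|r^0\|^2,\qquad k\le13n\ln M.$$
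It follows that the run stops or is abandoned within $O(n\ln(2M)+\ln(1/\varepsilon))$ calls. Its cost is thus bounded by (17), or by (18) when $n=1$, with $h$ in place of $\kappa$.

Under the first set of hypotheses, Proposition 4 shows that a run with $h\ge13\kappa$ is never abandoned. The values of $h$ that are used therefore sum to at most $52\kappa$, which proves (17) and (18). The final residual has $\|r\|_{\lambda^*}\le\sqrt M\varepsilon\|r^0\|\le\tau$, so (5) gives
$$\|p-p^*\|\le\sqrt M\|p-p^*\|_{\lambda^*}\le\kappa M\varepsilon\|r^0\|.$$

For the last assertion, let $s$ be the point of $S_{\rm e}$ nearest to $p^0$, and put $D=\|p^0-s\|$. Until the first null step of a run, all weights equal $1$, and Lemma 5 keeps both $p$ and $p'$ within $D$ of $s$. At the first null step, (9) would give
$$2D\ge\|p'-p\|>\tfrac h4\|r\|>\tfrac h4\varepsilon\|r^0\|.$$
A run with $h\ge8D/(\varepsilon\|r^0\|)$ consequently has no null step and is not abandoned. Summing over $h$ as before completes the proof. □

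Lemma 2 with $R=\infty$ turns Proposition 6 into the comparison stated in the abstract.

It is also useful to compare with a user who knows $\lambda^*$. Such a user can rescale the problem so that $\lambda^*=(1,\dots,1)$, and take $M=1$. Every call then has $\chi(b)=1$, and the same proof gives $O(\kappa\ln(2/\varepsilon))$ steps in the rescaled norm. This is the familiar order for restarted methods under an error bound [2].

## 5 Variations and special cases

### 5.1 Local error bounds

The condition on $\tau$ in Proposition 6 is automatic for a global error bound. For a local one it requires a good starting pair, which the algorithm can produce for itself.

**Proposition 7** *Suppose that $S_{\rm e}=\{p^*\}$, and that some $\lambda^*\in[1/M,M]^n$ has error bound $(\kappa,\tau)$ for some $\tau>0$. Starting from any pair, apply Algorithm 3 repeatedly to its own output, with $\varepsilon=(2M)^{-n}$. Then either some output is $p^*$, or the outputs $p^{(k)}$ converge strongly to $p^*$ and*
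$$\limsup_{k\to\infty}\|p^{(k)}-p^*\|^{1/N_k}\le\exp\Big(-\frac c{\kappa\ln(2nM)}\Big).$$
*Here $N_k$ is the total number of splitting steps in the first $k$ applications, and $c>0$ is absolute. When $n=1$, the factor $\ln(2nM)$ may be omitted.*

*Proof.* Each application stops, by the last part of Proposition 6. After $k$ applications, the residual has norm at most $(2M)^{-nk}\|r^0\|$. Hence the condition on $\tau$ holds for all but finitely many applications. Each of these costs $O(\kappa\ln(2nM)\,n\ln(2M))$ steps, or $O(\kappa\ln(2M))$ when $n=1$. For large $k$ we also have $\|p^{(k)}-p^*\|\le\kappa M(2M)^{-nk}\|r^0\|$. Taking logarithms and dividing by $N_k$ gives the result. □

### 5.2 Plain sums and the scaling factor

For a plain sum, a common stepsize $\lambda$ corresponds to the scaling factor $\eta=\lambda/\sqrt n$ in [6, Section 5.2]. We may regard all of $\mathcal H$ as one block, and then (18) applies. Thus, under the hypotheses of Proposition 6, the scaling factor can be learned with only a constant loss in the rate, however many operators there are.

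The example in Section 2 showed an unbounded advantage for separate stepsizes. For plain sums the advantage is limited.

**Proposition 8** *For a plain sum, suppose that $\lambda$ has error bound $(\kappa,\infty)$, and let $\sigma=\sum_i1/\lambda_i$. Then the common stepsize $\mu=\sqrt n/\sigma$ has error bound $(3\sqrt n\,\kappa,\infty)$.*

*Proof.* A point $v\in V$ has the form $(z,\dots,z,w_1,\dots,w_n)$. Since $\lambda_i\ge1/\sigma$,
$$\|v\|_\mu^2=\sqrt n\Big(\sigma\|z\|^2+\frac1\sigma\sum_i\|w_i\|^2\Big)\le\sqrt n\,\|v\|_\lambda^2.\tag{19}$$
For any $g$, we have $\operatorname{dist}_\lambda(g,V)=\sup\{\langle g,J_\lambda v\rangle_\lambda:v\in V,\ \|v\|_\lambda\le1\}$. By (3), the pairing in this formula does not depend on $\lambda$. Hence (19) implies $\operatorname{dist}_\lambda(g,V)\le n^{1/4}\operatorname{dist}_\mu(g,V)$.

Take a pair $(p,g)$, and put $\delta=\|g-p\|_\mu$. Applying (5) to the pair $(P_\lambda g,g)$, and then using (19), gives
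$$\operatorname{dist}_\mu(P_\lambda g,S_{\rm e})\le\sqrt n\,\kappa\delta.$$
Let $\pi_i=1/(\sigma\lambda_i)$. The projection $P_\lambda$ sends $x_i$ to $\sum_j\pi_jx_j$ and $y_i$ to $y_i-\pi_i\sum_jy_j$. As $\pi$ is a probability vector, the operator norm of $P_\lambda$ for $\|\cdot\|_\mu$ is at most $1+\sqrt n$. Thus
$$\|P_\lambda g-p\|_\mu=\|P_\lambda(g-p)\|_\mu\le(1+\sqrt n)\delta,$$
and the triangle inequality finishes the proof. □

If $\lambda\in[1/M,M]^n$, then $\mu$ lies between $1/(\sqrt nM)$ and $\sqrt nM$. For a plain sum with a unique extended solution and a global error bound, we therefore have two options. Learning one stepsize costs $O(\sqrt n\,\kappa\ln(2nM/\varepsilon))$ steps. Learning all $n$ gives (17), in which the coefficient of $\ln(1/\varepsilon)$ grows only logarithmically with $n$.

### 5.3 Problems with many solutions

Uniqueness entered the analysis of Algorithm 1 only through (13). The tuned method does not need it, as (6) shows, so one might hope to remove it. For problem (1) in general, this is impossible.

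Consider any deterministic method that knows $U$ and learns about $T$ only by evaluating $(I+\Lambda T)^{-1}$. It may choose arbitrary arguments and arbitrary positive stepsizes, and all its other computation is free.

**Proposition 9** *Let $n\ge2$, let $N$ be an integer with $1\le N<2^{n-1}$, and put $M=(4nN)^3$. Take $\mathcal H_i=\ell^2\times\ell^2$ and $U=(\ell^2\times\{0\})^n$. For every deterministic method that makes at most $N$ evaluations and returns a point $p\in V$, there is a maximal monotone operator $T$ on $\mathcal H$ such that:*

1. *$S_{\rm e}\neq\emptyset$, and some $\lambda^*\in\{1/M,M\}^n$ has error bound $(\sqrt2,\infty)$.*
2. *$\operatorname{dist}(p,S_{\rm e})\ge\frac12\operatorname{dist}(0,S_{\rm e})>0$.*

The proof is in Appendix B. Take $N=2^{n-1}-1$, so that $\ln M=O(n)$. By (6), the tuned method started at $0$ gets closer than $\frac12\operatorname{dist}(0,S_{\rm e})$ in $O(n)$ steps. A deterministic method that is not told $\lambda^*$ needs at least $2^{n-1}$ evaluations in the worst case. With the same $M$ and $\kappa$ but a unique solution, Proposition 6 gives a bound polynomial in $n$.

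The operator in Proposition 9 couples the blocks. The proposition shows that uniqueness is needed in the generality of Proposition 6, but it does not settle the case $T=T_1\times\cdots\times T_n$.

## 6 Conclusions and future research

For a monotone inclusion with a unique primal-dual solution, a uniform linear rate obtainable by tuning $n$ stepsizes within a given range can be obtained without knowing them. The rate suffers a logarithmic factor, or a constant factor for one stepsize, and the cost of learning is nearly linear in $n$. Without uniqueness, the deterministic cost can be exponential when the operator couples the blocks.

Several questions remain. We do not know whether the factor $\ln(2nM)$ or the term $n\ln(2M)$ in (17) is necessary. Under a local error bound, (17) applies only once the residual is below $\tau/(4nM^4)$, and a larger region would be desirable. Product operators with many solutions fall between our upper and lower bounds. Finally, it would be interesting to learn the triangular coupling coefficients of [6] in the same way. Doing so appears to require a counterpart of Lemma 3 that preserves triangular structure.

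## References

[1] D. Applegate, M. Díaz, O. Hinder, H. Lu, M. Lubin, B. O'Donoghue, and W. Schudy. Practical large-scale linear programming using primal-dual hybrid gradient. *Adv. Neural Inf. Process. Syst.*, 34, 2021.

[2] D. Applegate, O. Hinder, H. Lu, and M. Lubin. Faster first-order primal-dual methods for linear programming using restarts and sharpness. *Math. Program.*, 201:133–184, 2023.

[3] R. H. Byrd and J. Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM J. Numer. Anal.*, 26:727–739, 1989.

[4] S. Chubanov. A polynomial projection algorithm for linear feasibility problems. *Math. Program.*, 153:687–713, 2015.

[5] J. Eckstein and D. P. Bertsekas. On the Douglas-Rachford splitting method and the proximal point algorithm for maximal monotone operators. *Math. Program.*, 55:293–318, 1992.

[6] J. Eckstein and B. F. Svaiter. General projective splitting methods for sums of maximal monotone operators. *SIAM J. Control Optim.*, 48:787–811, 2009. Section numbers refer to the preprint of July 2007.

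[7] W. Gao, Y.-C. Chu, Y. Ye, and M. Udell. Gradient methods with online scaling. arXiv:2411.01803, 2024.

[8] P. Giselsson and S. Boyd. Linear convergence and metric selection for Douglas-Rachford splitting and ADMM. *IEEE Trans. Automat. Control*, 62:532–544, 2017.

[9] B. S. He, H. Yang, and S. L. Wang. Alternating direction method with self-adaptive penalty parameters for monotone variational inequalities. *J. Optim. Theory Appl.*, 106:337–356, 2000.

[10] J.-B. Hiriart-Urruty and C. Lemaréchal. *Convex Analysis and Minimization Algorithms II*. Springer, 1993.

[11] F. Kunstner, V. S. Portella, M. Schmidt, and N. Harvey. Searching for optimal per-coordinate step-sizes with multidimensional backtracking. *Adv. Neural Inf. Process. Syst.*, 36, 2023.

[12] P.-L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.*, 16:964–979, 1979.

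[13] D. A. Lorenz and Q. Tran-Dinh. Non-stationary Douglas-Rachford and alternating direction method of multipliers: adaptive step-sizes and convergence. *Comput. Optim. Appl.*, 74:67–92, 2019.

[14] D. R. Luke, M. Teboulle, and N. H. Thao. Necessary conditions for linear convergence of iterated expansive, set-valued mappings. *Math. Program.*, 180:1–31, 2020.

[15] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 29:341–346, 1962.

[16] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[17] R. T. Rockafellar. Monotone operators and the proximal point algorithm. *SIAM J. Control Optim.*, 14:877–898, 1976.

[18] M. V. Solodov and B. F. Svaiter. A hybrid projection-proximal point algorithm. *J. Convex Anal.*, 6:59–70, 1999.

[19] J. E. Spingarn. Partial inverse of a monotone operator. *Appl. Math. Optim.*, 10:247–265, 1983.

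[20] Z. Xu, M. A. T. Figueiredo, and T. Goldstein. Adaptive ADMM with spectral penalty parameter selection. *Proc. AISTATS*, 2017.

[21] W. Zhang, W. Gao, and M. Udell. Operator splitting methods with online scaling. arXiv:2609.10732, 2026.

*Note on techniques.* The comparison of a sum with a product in Proposition 4 is a diagonal form of the trace-determinant argument for quasi-Newton methods [3]. Rescaling after an unsuccessful inner procedure is familiar from linear feasibility [4]. The terms "serious step" and "null step" come from bundle methods [10].

## A Proof of Lemma 2

*Proof.* All norms and distances here are those of $\lambda$. The map $F=I-q_\lambda=\frac12(I-C_\lambda)$ is firmly nonexpansive, and (4) gives $\|F(v)\|\le\|g-v\|$ for every $g\in\operatorname{Gph}T$.

With $a=\rho_k/2$, we have $v^{k+1}=(1-a)v^k+aC_\lambda(v^k)$. Therefore
$$\|v^{k+1}-C_\lambda(v^{k+1})\|\le\|v^{k+1}-C_\lambda(v^k)\|+\|v^k-v^{k+1}\|=\|v^k-C_\lambda(v^k)\|.$$
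Thus $\|F(v^k)\|$ is nonincreasing, and $K$ iterations move a total distance of at most $2K\|F(v^0)\|$. The hypothesis now implies
$$\operatorname{dist}(v,S_{\rm e})\le4K\|F(v)\|\qquad\text{whenever }\operatorname{dist}(v,S_{\rm e})\le R.$$

Suppose instead that $\operatorname{dist}(v,S_{\rm e})>R$. The set $S_{\rm e}$ is closed and convex, being the fixed point set of a nonexpansive map. Let $s$ be its point nearest to $v$, and let $v'\in[s,v]$ be at distance $R$ from $s$. Then $\operatorname{dist}(v',S_{\rm e})=R$. Firm nonexpansiveness and monotonicity of $F$ give
$$\Big(\frac R{4K}\Big)^2\le\|F(v')\|^2\le\langle v'-s,F(v')\rangle\le\langle v'-s,F(v)\rangle\le R\|F(v)\|.$$
Every pair $(v,g)$ therefore has $\|g-v\|\ge R/(16K^2)>R/(17K^2)$, and (5) imposes no condition on it. □

## B Proof of Proposition 9

We use a resisting oracle in the manner of [16]. It hides a sequence of orthogonal directions in each block, together with a sign vector that identifies the good stepsizes.

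*Proof.* **The operators.** Write $\xi\in\mathcal H$ as $(\xi_i^s)$, where $i=1,\dots,n$, $s=\pm1$, and $\xi_i^s\in\ell^2$. Identify $\xi$ with the point of $V$ having $z_i=(\xi_i^+,0)$ and $w_i=(0,\xi_i^-)$. Given a continuous convex function $f$ on $\mathcal H$, let $\operatorname{Gph}T$ consist of the points
$$x_i=(\xi_i^+,\zeta_i^-),\qquad y_i=(\zeta_i^+,\xi_i^-),\qquad\zeta\in\partial f(\xi).$$
This exchange of coordinates preserves the monotonicity pairing, so $T$ is maximal monotone. The set $S_{\rm e}$ corresponds to the minimizers of $f$. If $p\in V$ corresponds to $\hat\xi$ and $g$ to $(\xi,\zeta)$, then
$$\|g-p\|_\lambda^2=\sum_{i,s}\lambda_i^{-s}\|\xi_i^s-\hat\xi_i^s\|^2+\sum_{i,s}\lambda_i^s\|\zeta_i^s\|^2,\tag{20}$$
where the superscripts on $\lambda_i$ are powers. After a known rescaling of its argument, a resolvent evaluation specifies $\lambda$ and $c\in\mathcal H$, and receives the unique solution of
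$$\xi_i^s+\lambda_i^s\zeta_i^s=c_i^s\quad\text{for all }i,s,\qquad\zeta\in\partial f(\xi).\tag{21}$$

Put $m=4N$. We will choose orthonormal vectors $e_{i,l}$, for $i\le n$ and $l\le m$, with $e_{i,l}$ in the component $(i,(-1)^l)$. We will also choose $a\in\{\pm1\}^n$. For $\mathbf l\in\{1,\dots,m\}^n$, set
$$|\mathbf l|=\sum_il_i,\qquad A_{\mathbf l}(\xi)=\frac{n-\sum_i\langle e_{i,l_i},\xi\rangle}{|\mathbf l|}.$$
Call $\mathbf l$ *admissible* if $(-1)^{l_i}=a_i$ for at least one $i$. Define
$$\varphi=\max\big(\{0\}\cup\{A_{\mathbf l}:\mathbf l\text{ admissible}\}\big),\qquad f=\tfrac12\varphi^2.$$

**The error bound.** Take $\lambda_i^*=M^{a_i}$. Let $d$ be the sum of the $nm/2$ vectors $e_{i,l}$ with $(-1)^l=a_i$. As a point of $V$, it has $\|d\|_{\lambda^*}^2=nm/(2M)$.

For admissible $\mathbf l$ and $t\ge0$, we have $A_{\mathbf l}(\xi+td)\le A_{\mathbf l}(\xi)-t/(nm)$. Thus $f$ vanishes at $\xi+nm\varphi(\xi)d$. In particular, $S_{\rm e}=\{\varphi=0\}$ is nonempty.

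Let $\zeta\in\partial f(\xi)$, and let $Z^2$ be the second sum in (20) for $\lambda=\lambda^*$. The subgradient inequality at $\xi+nm\varphi(\xi)d$ gives
$$\varphi(\xi)\le2nm|\langle\zeta,d\rangle|\le2nm\|d\|_{\lambda^*}Z.$$
Consequently,
$$\operatorname{dist}_{\lambda^*}(\xi,S_{\rm e})\le nm\varphi(\xi)\|d\|_{\lambda^*}\le\frac{(nm)^3}MZ=Z.$$
By (20), $\operatorname{dist}_{\lambda^*}(p,S_{\rm e})\le\|\hat\xi-\xi\|_{\lambda^*}+Z\le\sqrt2\|g-p\|_{\lambda^*}$. This proves assertion 1 for every choice of $a$ and the $e_{i,l}$.

**The answers.** We may assume that the method makes exactly $N$ evaluations. When the $k$th is requested, choose $e_{i,2k-1}$ and $e_{i,2k}$ for all $i$. Take them orthogonal to the earlier vectors $e_{i,l}$ and to the arguments $c$ of the first $k$ requests. Answer (21) using $\frac12\varphi_k^2$ in place of $f$, where
$$\varphi_k=\max\big(\{0\}\cup\{A_{\mathbf l}:\mathbf l\in\{1,\dots,2k\}^n\}\big).$$
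This function does not involve $a$. Once the method returns $p$, choose the remaining vectors orthogonal to all earlier ones, to all the arguments, and to $p$.

We must find an $a$ for which every answer is correct. Let $(\xi,\zeta)$ be the $k$th answer, and put $t=\varphi_k(\xi)$. If $t=0$, then $\zeta=0$ and $\xi=c$, so $A_{(2k,\dots,2k)}(\xi)=1/(2k)>0$, a contradiction. Hence $t>0$, and
$$\zeta=-t\sum_{\mathbf l}\nu(\mathbf l)\sum_ie_{i,l_i},\qquad\sum_{\mathbf l}\nu(\mathbf l)|\mathbf l|=1,\tag{22}$$
where $\nu\ge0$ is supported on those $\mathbf l\in\{1,\dots,2k\}^n$ with $A_{\mathbf l}(\xi)=t$. The total mass of $\nu$ is positive and at most $1$.

Set $\gamma_{i,l}=\langle e_{i,l},\xi\rangle+tl$, so that
$$|\mathbf l|\big(t-A_{\mathbf l}(\xi)\big)=\sum_i\gamma_{i,l_i}-n.\tag{23}$$
It follows that $\sum_i\min_{l\le2k}\gamma_{i,l}=n$. Moreover, the indices $\mathbf l\in\{1,\dots,2k\}^n$ with $A_{\mathbf l}(\xi)=t$ form a Cartesian product, namely the product of the $n$ sets of minimizers.

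Fix $i$. For one of the two indices $l\in\{2k-1,2k\}$, the sign $s=(-1)^l$ satisfies $\lambda_i^s\le1$. For this index, (21) and (22) give $\langle e_{i,l},\xi\rangle\le t$, and so $\gamma_{i,l}\le t(2k+1)$. For $l>2k$, we have $\langle e_{i,l},\xi\rangle=0$ and $\gamma_{i,l}\ge t(2k+1)$. The later indices therefore do not lower any of the minima, and (23) yields
$$A_{\mathbf l}(\xi)\le t\qquad\text{for all }\mathbf l\in\{1,\dots,m\}^n.\tag{24}$$

**The sign vector.** Let $\pi_i(s)$ be the fraction of the mass of $\nu$ on which $(-1)^{l_i}=s$. Say that the answer *exposes* $a$ if $\sum_i\pi_i(a_i)<1$.

Since $\pi_i(1)+\pi_i(-1)=1$, two exposed vectors cannot differ in two or more coordinates. No three distinct sign vectors differ pairwise in exactly one coordinate, so each answer exposes at most two vectors. As $2N<2^n$, we may choose an $a$ that no answer exposes.

Consider the $k$th answer again. Because $\sum_i\pi_i(a_i)\ge1$, consecutive arcs of lengths $\pi_i(a_i)$ cover a circle of length $1$. On this circle, define random variables $l_1,\dots,l_n$ with the normalized marginal laws of $\nu$, arranging that $(-1)^{l_i}=a_i$ on the $i$th arc. After multiplication by the mass of $\nu$, their joint law is a measure $\nu'$ with the same marginals as $\nu$. It is supported on admissible indices.

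By the product structure noted after (23), every index in the support of $\nu'$ has $A_{\mathbf l}(\xi)=t$. Together with (24), this gives $\varphi(\xi)=t$. Both equations in (22) depend only on the marginals, so they hold for $\nu'$. Thus $\zeta\in\partial f(\xi)$, and the answer is correct for $T$.

**The output.** The sum of all the $e_{i,l}$ lies in $S_{\rm e}$, while $0$ does not. Hence
$$0<\operatorname{dist}(0,S_{\rm e})\le2\sqrt{nN}.$$
There are $N$ indices $l\in\{2N+1,\dots,4N\}$ with $(-1)^l=a_1$, and for each of them $(l,\dots,l)$ is admissible. Every point of $S_{\rm e}$ therefore has inner product at least $\sqrt n$ with each of the $N$ corresponding orthonormal vectors $n^{-1/2}\sum_ie_{i,l}$. The output $p$ is orthogonal to all of them. We conclude that $\operatorname{dist}(p,S_{\rm e})\ge\sqrt{nN}$, which proves assertion 2. □
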